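# Sparsifying Trend Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many edges of a graph are needed to reproduce its trend filtering penalties. At order $k=0$, cut sparsification shows that linearly many suffice. We determine the exponent at every higher order. For $k=1$ and any $\delta>0$, every connected graph on $n$ nodes has a reweighted subgraph with $O_\delta(n^{1+\delta})$ edges that preserves the penalty $\|L\beta\|_1$ of every signal, up to a factor depending only on $\delta$. This factor must grow as $\delta\to0$. For each $k\ge2$, a constant factor approximation can require $\Omega(n^2/\log n)$ edges. The upper bound rests on a decomposition of electrical currents that holds on every graph.

## 1 Introduction

Graph trend filtering (GTF), due to Wang, Sharpnack, Smola and Tibshirani [16], estimates a signal on a graph by penalizing the $\ell_1$ norm of its graph differences. The data consist of $n$ numbers, but the penalty may involve on the order of $n^2$ edges. This paper asks whether those edges are needed. There are three findings.

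1. **Piecewise linear fitting needs few edges.** At order $k=1$, the graph can be replaced by a reweighted subgraph with $O_\delta(n^{1+\delta})$ edges, at the price of a constant factor in the penalty. No assumption on degrees, geometry or expansion is required.

2. **Higher orders need nearly all of them.** At every order $k\ge2$, some graphs admit no constant factor substitute with $o(n^2/\log n)$ edges, even if new edges are allowed.

3. **Error bounds carry over.** At order $k=1$, the fit on the sparse graph obeys the same oracle inequality as the fit on the original graph, up to a constant.

A small example shows why $k=1$ is delicate. Take $d$ layers of $d$ nodes, so that $n=d^2$, and join all pairs of nodes in consecutive layers. Let $\beta_i$ be the layer of node $i$, and let $L$ be the Laplacian. Then $L\beta$ vanishes outside the two end layers, and $\|L\beta\|_1=2d^2$.

Now sparsify in the usual way: independently for each edge, toss a fair coin to delete it or double its weight. At an interior node, the new Laplacian $\tilde L$ returns a sum of $2d$ independent signs. By Khintchine's inequality, $\mathbb E\|\tilde L\beta\|_1\ge d^{3/2}(d-2)$. Removing only half the edges has inflated the expected penalty of a linear trend by a factor of order $n^{1/4}$, while that of a single spike is unchanged.

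A sparsifier must therefore respect cancellations among the edges at each node. In this example there is one trend to respect, but a general graph offers no coordinates in which to list the trends. Our main step shows that about $n^\delta$ linear conditions per node always suffice.

Section 2 sets up the problem, and Section 3 states the edge bounds. Section 4 describes the construction, Section 5 treats estimation error, and Section 6 lists open questions. All proofs are in the Appendix.

We write $\mathbf 1$ for the vector of ones, $\mathbf 1_x$ for the indicator of $x$, and $M^\dagger$ for the pseudoinverse of $M$. The spectral norm is $\|M\|_2$, and $\|M\|_{1\to1}$ is the largest $\ell_1$ norm of a column. Absolute values, logarithms and products of vectors are taken entrywise. The letter $C$ denotes absolute constants.

## 2 Sparsifiers for Graph Trend Filtering

### 2.1 Review: Graph Trend Filtering

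Let $G=(V,E)$ be a connected graph on $n\ge 2$ nodes, with edge weights $w>0$, oriented incidence matrix $D$, and Laplacian $L=D^\top\mathrm{diag}(w)D$. Given $y\in\mathbb R^n$, the GTF estimate of order $k$ minimizes
$$
\tfrac12\|y-\beta\|_2^2+\lambda\|\Delta^{(k+1)}\beta\|_1,
\qquad
\Delta^{(k+1)}=\begin{cases}L^{(k+1)/2}&k\text{ odd},\\ \mathrm{diag}(w)DL^{k/2}&k\text{ even}.\end{cases}
$$
Unit weights give the operators of [16].

### 2.2 Distortion

Let $\tilde G$ be another weighted graph on $V$, with operators $\tilde L$ and $\tilde\Delta^{(k+1)}$. We say that $\tilde G$ has *distortion at most $\kappa$ at order $k$* if, after its weights are multiplied by a common constant,
$$
\|\Delta^{(k+1)}\beta\|_1\le\|\tilde\Delta^{(k+1)}\beta\|_1\le\kappa\|\Delta^{(k+1)}\beta\|_1
\quad\text{for all }\beta\in\mathbb R^n. \tag{1}
$$
A *reweighted subgraph* of $G$ has weights $\eta w$ for some $\eta\in[0,\infty)^E$.

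### 2.3 Electrical Network Interpretation

Regard the weights as conductances, and inject currents $c\perp\mathbf 1$ at the nodes. The resulting voltages are $L^\dagger c$, and
$$
\max\{c^\top\beta:\|L\beta\|_1\le1\}=\tfrac12\max_{i,j}\{(L^\dagger c)_i-(L^\dagger c)_j\}.
$$
By duality, (1) with $k=1$ says that the two networks have the same *largest voltage difference*, up to a factor $\kappa$, under every pattern of injected currents. A spectral sparsifier instead preserves the dissipated energy $c^\top L^\dagger c$.

### 2.4 Related Work

The penalty of order 0 is an integral of cut weights. It is therefore preserved by cut and spectral sparsifiers [4, 14], and $O(n/\varepsilon^2)$ edges give distortion $1+\varepsilon$ [2]. The closest statistical work is that of Sadhanala, Wang and Tibshirani [12], who study Laplacian smoothing on sparsified graphs. Babecki, Steinerberger and Thomas [1] study subgraphs that preserve a prescribed number of low eigenpairs exactly.

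We know of no earlier subquadratic bound for (1), with constant $\kappa$, at any order $k\ge1$. Spectral approximation does not supply one. Giving a chain the alternating weights $1\pm\varepsilon$ changes its quadratic form by a factor $1\pm\varepsilon$. Yet the signals $\beta_i=i$ and $\beta=\mathbf 1_2$ show that the distortion at order 1 is at least $\varepsilon(n-2)$.

Several of our tools are borrowed. The rounding step follows the partial coloring approach of Reis and Rothvoss [10], with linear constraints as in [7, 9]. Repeated low rank approximation of harmonic functions appears in Bebendorf and Hackbusch [3] for elliptic equations, and a related dimension count appears in Kleiner [8]. Both rely on geometric assumptions. We replace these by an entropy estimate, in the spirit of [5]. The localization theorem of Schild, Rao and Srivastava [13] is an earlier $\ell_1$ estimate for currents on arbitrary graphs. The new ingredient here is the decomposition in Lemmas 6 and 7.

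## 3 Edge Bounds

### 3.1 The Piecewise Linear Case

**Theorem 1.** *Let $G$ be connected, with weights in $[1,W]$, and put $N=nW$. Let $J\ge2$ be an integer with $J^2\le\log N$. Then $G$ has a reweighted subgraph with at most*
$$
J^{CJ}\,nN^{9/J}\log n
$$
*edges, whose distortion is at most $J^{CJ^2}$ at order 1, and at most $1+3N^{-4/J}$ at order 0.*

Two choices of $J$ are of particular interest.

**Corollary 2.** *At order 1, every connected unweighted graph has:*

1. *for each $\delta\in(0,1]$, a reweighted subgraph with $O_\delta(n^{1+\delta})$ edges and distortion at most $(2/\delta)^{C/\delta^2}$;*
2. *a reweighted subgraph with $n^{1+o(1)}$ edges and distortion $n^{o(1)}$.*

Unlike at order 0, some tradeoff between size and distortion is unavoidable.

**Theorem 3.** *Let $G$ be the complete graph on $n\ge100$ nodes, and let $d\ge1$. Every weighted graph with at most $dn$ edges has distortion at least $\log n/(16\log(2d+1))$ at order 1.*

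Thus $n^{1+\delta}$ edges force distortion of order at least $1/\delta$ for large $n$, and constant distortion is impossible with $n^{1+o(1)}$ edges. Part 1 of Corollary 2 is best possible apart from the dependence on $\delta$.

### 3.2 Higher Orders

**Theorem 4.** *For each $k\ge2$ there is $c_k>0$ with the following property. For every even $n$ and every $\kappa\ge1$, there is a connected unweighted graph on $n$ nodes for which any weighted graph of distortion at most $\kappa$ at order $k$ has at least*
$$
\frac{c_k\,n^2}{\kappa^{1/\lfloor k/2\rfloor}\log n}
$$
*edges.*

With distortion $n^{o(1)}$, the worst-case number of edges is therefore $n^{1+o(1)}$ for $k\le1$ and $n^{2-o(1)}$ for $k\ge2$.

The hard graphs are bipartite, with high degrees on one side and low degrees on the other. Changing the edges changes $L\beta$ by an amount comparable to $\|L\beta\|_1$, which is tolerable at order 1. But this change lands on the high degree side, where each further difference amplifies it.

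## 4 Construction

We work under the assumptions of Theorem 1, and set
$$
T=(2N^3)^{1/J},\qquad \mu=T^{1/J},\qquad \theta=T^{-3/2},\qquad \Lambda=2J^2,
$$
$$
t_\ell=\frac{T^\ell}{2N},\qquad A_\ell=(6\Lambda)^{\ell+1}\quad(0\le\ell\le J),\qquad A=3A_J.
$$
Note that $\log\mu\ge3\log N/J^2\ge3$, $T\ge e^6$, and $t_J=N^2$.

### 4.1 Potentials Rarely Drop

Let $R_t=(I+tL)^{-1}$, the Laplacian smoothing matrix. It is symmetric and stochastic, with positive entries. In fact $R_t(x,z)=\mathbb P_x(X_\zeta=z)$, where $X$ is the continuous time walk with jump rates $w$, and $\zeta$ is an independent exponential time of mean $t$. For $B\subseteq V$, let $\psi_t(x,B)$ be the probability that the walk from $x$ visits $B$ during $[0,\zeta]$.

Call $h=R_t\nu$, with $\nu\ge0$, a *$t$-potential*. Its *mass* is $\|h\|_1=\|\nu\|_1$. Over times much shorter than $t$, the walk seldom sees such a function fall by a factor $\mu$.

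**Lemma 5.** *Let $h$ be a $t$-potential of mass 1, and let $B_x=\{z:h_x>\mu h_z\}$. For $0<s\le t/2$,*
$$
\sum_xh_x\,\psi_s(x,B_x)\le\Lambda s/t .
$$

### 4.2 Decomposing the Currents at a Node

Let $\nabla_i\beta\in\mathbb R^E$ have entry $w_{ij}(\beta_i-\beta_j)$ on each edge $(i,j)$ at node $i$, and zero elsewhere. The subgraph with weights $\eta w$ satisfies
$$
(\tilde L\beta)_i-(L\beta)_i=(\eta-\mathbf 1)^\top\nabla_i\beta. \tag{2}
$$
We study these vectors one time scale at a time. For $1\le\ell\le J$ and $R=R_{t_\ell}$, split $R(z,x)=H_\ell(i,z,x)+S_\ell(i,z,x)$, where
$$
H_\ell(i,z,x)=R(z,x)\,1\{R(z,x)>\mu^\ell R(i,x)\}.
$$
The part $S_\ell$ is bounded in terms of $R(i,x)$, which permits a low rank approximation at node $i$. The part $H_\ell$ records drops, which are rare. The remaining error will be controlled by the kernels $Q_0(i,x)=t_0|L_{ix}|$ and
$$
Q_\ell(i,x)=R(i,x)+\sum_zQ_{\ell-1}(i,z)\{T\,H_\ell(i,z,x)+R(z,x)\}. \tag{3}
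$$
A direct estimate would lose the polynomial factor $T$ at each scale. The next lemma shows that the loss depends only on $J$.

**Lemma 6.** *For all $x$ and $0\le\ell\le J$, we have $\sum_iQ_\ell(i,x)\le A_\ell$.*

For $p\in(0,\infty)^E$, define a Euclidean norm on $\mathbb R^E$ by $\|v\|_{(p)}^2=\sum_ev_e^2/p_e$.

**Lemma 7.** *There are $p\in(0,\infty)^E$ with $\|p\|_1\le An$, a subspace $U\subseteq\mathbb R^E$ with $\dim U\le AT^3n$, and vectors $a(i,x),b(i,x)\in\mathbb R^E$, such that*
$$
\nabla_iL^\dagger\mathbf 1_x-a(i,x)-b(i,x)\in U\quad\text{for all }i,x,
$$
$$
\sum_i\big\{\|a(i,x)\|_1+\theta\|b(i,x)\|_{(p)}\big\}\le A\quad\text{for all }x.
$$

### 4.3 Choosing the Edges

The three parts in Lemma 7 are handled differently. The part in $U$ is preserved exactly, the part $a$ is bounded by the triangle inequality, and the part $b$ averages out.

**Lemma 8.** *There is $\eta\in[0,\infty)^E$, with at most $CAT^3n\log n$ nonzero entries, such that $\eta-\mathbf 1\perp U$, $(1-\theta)L\preceq\tilde L\preceq(1+\theta)L$, and for all $x$,*
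$$
\sum_i|(\eta-\mathbf 1)^\top a(i,x)|\le2\sum_i\|a(i,x)\|_1,\qquad
\sum_i|(\eta-\mathbf 1)^\top b(i,x)|\le\theta\sum_i\|b(i,x)\|_{(p)}.
$$

Together with (2), these lemmas bound $\|\tilde L\beta\|_1$ from above. The spectral approximation then supplies the reverse inequality, through a Neumann series.

The construction uses polynomially many linear solves, singular value decompositions and randomized convex programs. It does not involve $y$ or $\lambda$, so it is done once per graph. We make no claim that it is faster than a single GTF fit.

## 5 Estimation Error Bounds

Write $y=\beta_0+\epsilon$. Let $\hat\epsilon$ be the order 1 GTF fit to the noise $\epsilon$ on the original graph $G$, at tuning parameter $\lambda$. The usual argument for sharp lasso oracle inequalities (see, e.g., [6]) gives the following.

**Theorem 9.** *Suppose that $\tilde G$ satisfies (1) with $k=1$. The order 1 GTF fit $\tilde\beta$ to $y$ on $\tilde G$, at the same $\lambda$, satisfies*
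$$
\|\tilde\beta-\beta_0\|_2^2\le\|\hat\epsilon\|_2^2+\min_\beta\big\{\|\beta-\beta_0\|_2^2+2(\kappa+1)\lambda\|L\beta\|_1\big\}.
$$

Apart from $\kappa$, the right side refers only to $G$. The case $\tilde G=G$, $\kappa=1$ is the bound for ordinary GTF.

For example, let $\Pi$ project onto the constants and the next $i_0\ge 0$ eigenvectors of $L$. By duality, $\|\hat\epsilon\|_2=\min_{\|v\|_\infty\le\lambda}\|\epsilon-Lv\|_2$. Hence $\|\hat\epsilon\|_2\le\|\Pi\epsilon\|_2$ whenever $\lambda\ge\|L^\dagger(I-\Pi)\epsilon\|_\infty$. This is the event behind the basic and incoherence bounds of [16, Theorems 3 and 6]. At order 1, both rates are therefore attained using $O_\delta(n^{1+\delta})$ edges.

## 6 Discussion

The penalties of graph trend filtering can be sparsified to almost linear size exactly when $k\le1$. Three questions remain. At order 1, the best distortion with $O_\delta(n^{1+\delta})$ edges lies between order $1/\delta$ and $(2/\delta)^{C/\delta^2}$, and we do not know whether it is polynomial in $1/\delta$. Next, a nearly linear time construction would be needed for use on very large graphs. Finally, Theorem 4 concerns the penalty itself. It leaves open whether a sparse graph can match the minimax risk of higher order GTF without matching its penalty.

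## Appendix A: Proofs of Theoretical Results

### A.1 Two Facts about Potentials

Let $h=R_t\nu$ be a $t$-potential, and let $s\le t/2$. Since $Lh=(\nu-h)/t$ and $I-R_s=sR_sL$,
$$
h-R_sh=\frac st\,R_s(\nu-h),\qquad\text{and hence}\qquad R_sh\le2h. \tag{4}
$$

The second fact is classical balayage. Fix $s>0$, a node $x$, and a set $B$, and let $\zeta$ have mean $s$. Let $\tau$ be the first time that the walk is in $B$, and put $\omega_b=\mathbb P_x(\tau\le\zeta,\ X_\tau=b)$. Then $\omega$ is supported on $B$, and $g=R_s\omega$ is an $s$-potential of mass $\psi_s(x,B)$. By the strong Markov property and the memorylessness of $\zeta$, we have $g_z=\mathbb P_x(\tau\le\zeta,\ X_\zeta=z)$. Therefore
$$
g_z\le R_s(z,x)\ \text{ for all }z,\qquad\text{with equality for }z\in B. \tag{5}
$$

### A.2 Proof of Lemma 5

Write $h=R_t\nu$, and note that $0<h\le1$. Fix $x$. The function $\phi(u)=u-h_x-h_x\log(u/h_x)$ is convex and nonnegative. Put $f_z=\phi(h_z)$, so that $f_z\ge h_x(\log\mu-1)$ for $z\in B_x$. By convexity,
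$$
(Lf)_z\le\phi'(h_z)(Lh)_z=\Big(1-\frac{h_x}{h_z}\Big)\frac{\nu_z-h_z}{t}\le\frac{\nu_z+h_x}{t}.
$$
The nonnegative vector $\rho=f+(s/t)(\nu+h_x\mathbf 1)$ therefore dominates $(I+sL)f$, and so $R_s\rho\ge f$. Applying (5) with $B=B_x$ gives
$$
(R_s\rho)_x\ge g^\top\rho=\omega^\top R_s\rho\ge\omega^\top f\ge(\log\mu-1)\,h_x\psi_s(x,B_x).
$$
Now sum over $x$, recalling that $\rho$ depends on $x$. As $R_s$ is symmetric and stochastic, the left sides add up to
$$
\sum_{x,z}R_s(x,z)\Big\{h_z-h_x+h_x\log\frac{h_x}{h_z}\Big\}+\frac{2s}t
=(h-R_sh)^\top\log h+\frac{2s}t .
$$
By (4) and $\log h\le0$,
$$
(h-R_sh)^\top\log h\le\frac st\,(R_sh)^\top\log\frac1h\le\frac{2s}t\,h^\top\log\frac1h\le\frac{2s}t\log n.
$$
Finally, $\log\mu-1\ge\frac23\log\mu\ge2\log N/J^2$, and $2\log n+2\le4\log N$. Thus $(2\log n+2)/(\log\mu-1)\le\Lambda$, which proves the lemma. ∎

### A.3 Proof of Lemma 6

We prove the claim by induction, together with a companion statement: for every $t\ge2t_\ell$ and every $t$-potential $h$,
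$$
\sum_{i,x}Q_\ell(i,x)\,h_x\,1\{h_x>\mu^{\ell+1}h_i\}\le A_\ell\,\frac{t_\ell}t\,\|h\|_1. \tag{6}
$$
By homogeneity, it suffices to prove (6) when $h$ has mass 1.

**Base case.** The column sums of $Q_0$ are $2t_0L_{xx}\le1$. Considering the first jump of the walk gives
$$
\psi_s(x,B_x)\ge \frac{s}{1+sL_{xx}}\sum_{i\in B_x}w_{ix}.
$$
Divide the bound of Lemma 5 by $s$, and let $s\to0$. This yields $\sum_{i,x}w_{ix}h_x1\{h_x>\mu h_i\}\le\Lambda/t$, which implies (6) for $\ell=0$.

**Column sums.** Assume both statements at level $\ell-1$. Write $R=R_{t_\ell}$, $\psi=\psi_{t_\ell}$, and
$$
K(i,z,x)=Q_{\ell-1}(i,z)\{T\,H_\ell(i,z,x)+R(z,x)\}.
$$
We claim that for every $x$ and every $B\subseteq V$,
$$
\sum_i\sum_{z\in B}K(i,z,x)\le2A_{\ell-1}\,\psi(x,B). \tag{7}
$$
Take $g$ as in (5), with $s=t_\ell$. For $z\in B$ and all $i$,
$$
R(z,x)=g_z,\qquad H_\ell(i,z,x)\le g_z1\{g_z>\mu^\ell g_i\}.
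$$
Apply (6) at level $\ell-1$ to the $t_\ell$-potential $g$. Since $t_{\ell-1}/t_\ell=1/T$, the terms involving $TH_\ell$ contribute at most $A_{\ell-1}\psi(x,B)$. The other terms obey the same bound, by the column sums of $Q_{\ell-1}$. This proves (7). Taking $B=V$ gives $\sum_iQ_\ell(i,x)\le1+2A_{\ell-1}\le A_\ell$.

**Companion statement.** Let $h$ be a $t$-potential of mass 1, with $t\ge2t_\ell$. Suppose that $h_x>\mu^{\ell+1}h_i$. Then $i\in B_x$, and every $z$ satisfies $z\in B_x$ or $h_z>\mu^\ell h_i$. By (3), the left side of (6) is at most
$$
\sum_xh_x\sum_{i\in B_x}R(i,x)
+\sum_xh_x\sum_i\sum_{z\in B_x}K(i,z,x)
+\sum_{i,z,x}K(i,z,x)\,h_x1\{h_z>\mu^\ell h_i\}.
$$
We have $\sum_{i\in B_x}R(i,x)\le\psi(x,B_x)$. So by (7) and Lemma 5, the first two terms total at most $(1+2A_{\ell-1})\Lambda t_\ell/t$.

In the third term, use $K(i,z,x)\le(T+1)Q_{\ell-1}(i,z)R(z,x)$, and sum over $x$ using $Rh\le2h$. By (6) at level $\ell-1$, this term is at most
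$$
2(T+1)A_{\ell-1}\,t_{\ell-1}/t\le3A_{\ell-1}\,t_\ell/t.
$$
Since $(1+2A_{\ell-1})\Lambda+3A_{\ell-1}\le6\Lambda A_{\ell-1}=A_\ell$, the induction is complete. ∎

### A.4 Proof of Lemma 7

Let $M_0=I$ and $M_\ell=R_{t_1}\cdots R_{t_\ell}$, and put $F_\ell(i,x)=t_\ell\nabla_iM_\ell\mathbf 1_x$. Then $\|F_0(i,x)\|_1=Q_0(i,x)$, and
$$
F_\ell(i,x)=T\sum_zF_{\ell-1}(i,z)\{H_\ell(i,z,x)+S_\ell(i,z,x)\}. \tag{8}
$$
First define
$$
a_0=F_0,\qquad a_\ell(i,x)=T\sum_za_{\ell-1}(i,z)H_\ell(i,z,x),\qquad
p=\sum_{\ell=0}^{J-1}\sum_{i,z}|a_\ell(i,z)|.
$$
The terms with $\ell=0$ make every entry of $p$ positive.

Starting from $b_0=0$ and $U_0=\{0\}$, we construct vectors $b_\ell(i,x)$ and increasing subspaces $U_\ell$ such that
$$
F_\ell(i,x)-a_\ell(i,x)-b_\ell(i,x)\in U_\ell,\qquad
\|a_\ell(i,x)\|_1+\theta\|b_\ell(i,x)\|_{(p)}\le Q_\ell(i,x). \tag{9}
$$

**One scale.** Assume (9) at level $\ell-1$, and fix $i,x$. Abbreviate $R=R_{t_\ell}$ and
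$$
q_z=Q_{\ell-1}(i,z),\quad a^z=a_{\ell-1}(i,z),\quad b^z=b_{\ell-1}(i,z),\quad H_z=H_\ell(i,z,x),\quad S_z=S_\ell(i,z,x).
$$
Let $\sigma^2=\sum_zq_zS_z^2$. We have both $S_z\le R(z,x)$ and $S_z\le\mu^\ell R(i,x)\le TR(i,x)$. Therefore $\sigma^2\le TR(i,x)\sum_zq_zR(z,x)$. Since $\theta=T^{-3/2}$, the inequality between arithmetic and geometric means gives
$$
2T\theta\sigma\le R(i,x)+\sum_zq_zR(z,x). \tag{10}
$$
Next, $\sum_z|a^z_e|\le p_e$ for each edge $e$. By Cauchy–Schwarz,
$$
\Big\|\sum_zS_za^z\Big\|_{(p)}^2\le\sum_e\sum_z|a^z_e|S_z^2\le\sigma^2. \tag{11}
$$
Now consider the map $v\mapsto\sum_{z:q_z>0}v_zb^z/\sqrt{q_z}$, from $(\mathbb R^n,\|\cdot\|_2)$ to $(\mathbb R^E,\|\cdot\|_{(p)})$. It does not depend on $x$. As $\|b^z\|_{(p)}\le q_z/\theta$, its squared Hilbert–Schmidt norm is at most $T^3\sum_zq_z$.

Let $U_{\ell,i}$ be the span of its left singular vectors with singular value greater than 1. Then $\dim U_{\ell,i}\le T^3\sum_zq_z$. Let $\Pi$ project onto the orthogonal complement of $U_{\ell,i}$, for the inner product of $\|\cdot\|_{(p)}$. Taking $v_z=\sqrt{q_z}S_z$, and noting that $b^z=0$ when $q_z=0$, we obtain
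$$
\Big\|\Pi\sum_zS_zb^z\Big\|_{(p)}\le\sigma. \tag{12}
$$
Set $U_\ell=U_{\ell-1}+\sum_iU_{\ell,i}$ and
$$
b_\ell(i,x)=T\sum_zH_zb^z+T\sum_zS_za^z+T\,\Pi\sum_zS_zb^z.
$$
The first part of (9) follows from (8). By (10)–(12) and (3),
$$
\|a_\ell(i,x)\|_1+\theta\|b_\ell(i,x)\|_{(p)}\le T\sum_zq_zH_z+2T\theta\sigma\le Q_\ell(i,x),
$$
which is the second part.

**Summing the scales.** Put $U=U_J$. Since $\sum_{\ell\le J}A_\ell\le2A_J$, Lemma 6 gives $\|p\|_1\le An$ and $\dim U\le AT^3n$.

The identities $M_{\ell-1}-M_\ell=t_\ell M_\ell L$ telescope to $I=M_J+\sum_{\ell=1}^Jt_\ell M_\ell L$. Apply this to $L^\dagger\mathbf 1_x$. As $LL^\dagger\mathbf 1_x=\mathbf 1_x-\mathbf 1/n$ and $\nabla_iM_\ell\mathbf 1=0$, we get
$$
\nabla_iL^\dagger\mathbf 1_x=\sum_{\ell=1}^JF_\ell(i,x)+\frac1{t_J}\sum_zF_J(i,z)L^\dagger_{zx}. \tag{13}
$$
Each vector $L^\dagger(\mathbf 1_x-\mathbf 1_j)$ has mean zero. Its largest and smallest entries differ by the effective resistance between $x$ and $j$, which is at most $n-1$. Averaging over $j$ shows that $|L^\dagger_{zx}|\le n$. Hence
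$$
\|L^\dagger\|_2\le\|L^\dagger\|_{1\to1}\le n^2\le t_J. \tag{14}
$$
Define $a(i,x)$ and $b(i,x)$ by the right side of (13), with $F_\ell$ replaced by $a_\ell$ and $b_\ell$, respectively. By (9), (14) and Lemma 6, the sum in the lemma is at most $\sum_{\ell=1}^JA_\ell+A_J\le A$. ∎

### A.5 Proof of Lemma 8

We use two published results.

* **Partial coloring** [11, Theorem 8 and the remark preceding it]. There is an absolute constant $c_0>0$ with the following property. Let $d\ge1/c_0$, let $\mathcal K\subseteq\mathbb R^d$ be closed, symmetric and convex with standard Gaussian measure at least $1/2$, and let $\mathcal H$ be a subspace of codimension at most $c_0d$. Then $\mathcal K\cap\mathcal H\cap[-1,1]^d$ contains a point with at least $2c_0d$ coordinates in $\{\pm1\}$. After a possible change of sign, at least $c_0d$ of them equal $-1$.

* **Gaussian matrix series** [15, Theorem 4.1]. Let $Y_e$ be symmetric $n\times n$ matrices, and let $g_e$ be independent standard Gaussians. Then $\mathbb P(\|\sum_eg_eY_e\|_2>u)\le2n\exp\{-u^2/(2\|\sum_eY_e^2\|_2)\}$.

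For $e=(i,j)$, let $v_e=\sqrt{w_e}(L^\dagger)^{1/2}(\mathbf 1_i-\mathbf 1_j)$, so that $\sum_ev_ev_e^\top=I-\mathbf 1\mathbf 1^\top/n$. Put $\pi_e=p_e+\|v_e\|_2^2$ and $P=\|\pi\|_1\le2An$. For each $x$, define vectors $\alpha^x,\gamma^x\in\mathbb R^E$ by
$$
\alpha^x=\sum_i|a(i,x)|,\qquad
\gamma^x_e=\sum_{i:\,b(i,x)\ne0}\frac{b(i,x)_e^2}{p_e\|b(i,x)\|_{(p)}}.
$$
Let $U'$ be spanned by $U$, $\pi$, and all the $\alpha^x$ and $\gamma^x$. Then $\dim U'\le AT^3n+2n+1$.

Start from $\eta=\mathbf 1$. We modify $\eta$ in rounds until its support has size at most $m_*=C_1AT^3n\log n$, where $C_1$ is a large absolute constant. Throughout, we maintain
$$
\eta\ge0,\qquad \eta-\mathbf 1\perp U',\qquad \sum_e\eta_ev_ev_e^\top\preceq2I. \tag{15}
$$

**One round.** Suppose that the support has size $m>m_*$, and put $\rho=2P/m$. Let $E'$ consist of the edges in the support with $\eta_e\pi_e\le\rho$. Since $\eta^\top\pi=P$, we have $|E'|\ge m/2$.

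Put $s_{ix}^2=\sum_e\eta_eb(i,x)_e^2/p_e$. By Cauchy–Schwarz, and because $\eta^\top\gamma^x=\mathbf 1^\top\gamma^x=\sum_i\|b(i,x)\|_{(p)}$,
$$
\sum_is_{ix}\le\Big(\sum_i\|b(i,x)\|_{(p)}\Big)^{1/2}(\eta^\top\gamma^x)^{1/2}=\sum_i\|b(i,x)\|_{(p)}. \tag{16}
$$
Let $u=4\sqrt{\rho\log n}$, and let $\mathcal K$ be the set of $\xi\in\mathbb R^{E'}$, extended by zero to $E$, such that
$$
|(\eta\xi)^\top b(i,x)|\le u\,s_{ix}\ \text{ for all }i,x,\qquad
\Big\|\sum_e\eta_e\xi_ev_ev_e^\top\Big\|_2\le u.
$$
If $\xi$ is standard Gaussian, then $(\eta\xi)^\top b(i,x)$ has variance at most $\rho s_{ix}^2$. Also $\sum_{e\in E'}(\eta_ev_ev_e^\top)^2\preceq2\rho I$, by (15). So $\mathcal K$ has Gaussian measure at least $1-2n^{-6}-2n^{-3}\ge1/2$.

The subspace $\mathcal H=\{\xi:\eta\xi\perp U'\}$ has codimension at most $\dim U'$. When $C_1$ is large, this is at most $c_0|E'|$, and $|E'|\ge1/c_0$. Take $\xi$ from the partial coloring result, and replace $\eta$ by $\eta+\eta\xi$. The first two parts of (15) persist, and the new support has size at most $(1-c_0/2)m$.

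**All rounds.** The successive support sizes decrease geometrically, and each round starts with $m>m_*$. The values $u=4\sqrt{2P\log n/m}$, over any initial sequence of rounds, therefore sum to at most $C\sqrt{P\log n/m_*}$. This is at most $\theta$ when $C_1$ is large.

It follows that $\|\sum_e(\eta_e-1)v_ev_e^\top\|_2\le\theta$ at all times. This maintains the last part of (15), and it gives the spectral approximation. Summing (16) over the rounds, with weights $u$, gives the bound for $b$. Finally,
$$
\sum_i|(\eta-\mathbf 1)^\top a(i,x)|\le(\eta+\mathbf 1)^\top\alpha^x=2\cdot\mathbf 1^\top\alpha^x,
$$
which is the bound for $a$. ∎

### A.6 Proof of Theorem 1 and Corollary 2

Take $\eta$ from Lemma 8. The edge count follows from $A\le J^{CJ}$ and $T^3\le8N^{9/J}$.

Let $Z=(\tilde L-L)L^\dagger$, so that $\tilde L=(I+Z)L$. By (2), $Z_{ix}=(\eta-\mathbf 1)^\top\nabla_iL^\dagger\mathbf 1_x$. Lemmas 7 and 8 then give $\|Z\|_{1\to1}\le2A$.

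To invert $I+Z$, put $Y=(L^\dagger)^{1/2}(\tilde L-L)(L^\dagger)^{1/2}$. Then $\|Y\|_2\le\theta$ and $Z^J=L^{1/2}Y^J(L^\dagger)^{1/2}$. Using $\|L\|_2\le2N$ and (14),
$$
\|Z^J\|_{1\to1}\le\sqrt n\,\|Z^J\|_2\le\sqrt n\cdot\sqrt{2N}\cdot n\cdot(2N^3)^{-3/2}\le\tfrac12 .
$$
Hence
$$
(I+Z)^{-1}=\big(I-(-Z)^J\big)^{-1}\sum_{j=0}^{J-1}(-Z)^j
$$
satisfies $\|(I+Z)^{-1}\|_{1\to1}\le4(2A)^{J-1}$. For all $\beta$, we conclude that
$$
\frac{\|L\beta\|_1}{4(2A)^{J-1}}\le\|\tilde L\beta\|_1\le(1+2A)\|L\beta\|_1.
$$
The distortion at order 1 is thus at most $8(2A)^J\le J^{CJ^2}$.

The spectral approximation preserves every cut weight up to a factor $1\pm\theta$. The order 0 penalty is the integral over $u$ of the weight of the cut $\{i:\beta_i>u\}$. So the distortion at order 0 is at most $(1+\theta)/(1-\theta)\le1+3N^{-4/J}$.

For part 1 of Corollary 2, take $J=\lceil10/\delta\rceil$. If $\log n<J^2$, then $n$ is bounded in terms of $\delta$, and we keep $G$ itself. For part 2, take $J=\lceil(\log n)^{1/3}\rceil$ for large $n$. ∎

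### A.7 Proof of Theorem 3

Suppose that (1) holds with $k=1$. Here $L\beta=n(\beta-\bar\beta\mathbf 1)$, where $\bar\beta$ is the mean of $\beta$. Taking $\beta=\mathbf 1_i$ shows that $\tilde L_{ii}\le\kappa n$. Thus $M=I-\tilde L/(\kappa n)$ is symmetric and stochastic.

Let $t=\lceil\log n/(4\log(2d+1))\rceil$ and $\beta=\sum_{s=0}^{t-1}M^s\mathbf 1_i$. Then $\tilde L\beta=\kappa n(I-M^t)\mathbf 1_i$, so (1) gives $\|\beta-\bar\beta\mathbf 1\|_1\le2\kappa$. For every set $B$ of nodes, it follows that
$$
\sum_{s=0}^{t-1}M^s(i,B)-\frac{t|B|}n\le\kappa. \tag{17}
$$
Let $m_x$ count the nonzero entries in row $x$ of $M$. These counts average at most $2d+1$. Call a possible trajectory $x_0,\dots,x_s$ of the chain $M$ *narrow* if $\prod_{j<s}m_{x_j}\le\sqrt n$.

A walk that chooses uniformly among the available moves follows each narrow trajectory with probability at least $n^{-1/2}$. So there are at most $\sqrt n$ narrow trajectories with a given start and length. The set $B_i$ of endpoints of narrow trajectories from $i$ of length less than $t$ thus has size at most $t\sqrt n$.

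Run the chain $M$ from its uniform stationary distribution. For $s<t$, Jensen's inequality gives
$$
\mathbb E\sum_{j<s}\log m_{x_j}\le s\log(2d+1)\le\tfrac14\log n.
$$
By Markov's inequality, the first $s$ steps form a narrow trajectory with probability at least $1/2$. Averaging (17) over $i$, with $B=B_i$, yields $\kappa\ge t/2-t^2/\sqrt n$. For $n\ge100$ we have $4t\le\log n+4\le\sqrt n$, and so $\kappa\ge t/4$. ∎

### A.8 Proof of Theorem 4

Put $q=\lfloor k/2\rfloor$, $j=\lceil k/2\rceil$, $d=\lfloor n/(1202\kappa^{1/q})\rfloor$, and $r=n/2-d$. Then $r\ge600\kappa^{1/q}d$.

A graph of finite distortion must be connected, so it has at least $n-1$ edges. This proves the claim when $d<2$, provided $c_k$ is small. Assume from now on that $d\ge2$, which implies $\kappa\le n^q$.

**A family of graphs.** Choose a maximal set $\mathcal C\subseteq\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$. By Hoeffding's inequality, $|\mathcal C|\ge e^{d/8}$. Consider all $d\times r$ sign matrices $\Sigma$ whose first column is $\mathbf 1$, whose second column is $(-1,1,\dots,1)^\top$, and whose other columns lie in $\mathcal C$. There are at least $e^{d(r-2)/8}$ of them.

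The bipartite graph $G_\Sigma$ has left nodes $(a,\pm)$ for $a\le d$, and right nodes $(b,\pm)$ for $b\le r$. Left node $(a,s)$ is joined to right node $(b,s\Sigma_{ab})$, for all $a,b,s$. The first two columns ensure that $G_\Sigma$ is connected.

Identify $(f,g)\in\mathbb R^d\times\mathbb R^r$ with the signal equal to $sf_a$ at left node $(a,s)$, and to $sg_b$ at right node $(b,s)$. The Laplacian acts by
$$
L_\Sigma(f,g)=(rf-\Sigma g,\ dg-\Sigma^\top f).
$$
The signal $(f,g)$ has $\ell_1$ norm $2\|f\|_1+2\|g\|_1$. Its order 0 penalty is $2\sum_{a,b}|f_a-\Sigma_{ab}g_b|$, which differs from $2r\|f\|_1$ by at most $2d\|g\|_1$. Also $\|\Sigma\|_{1\to1}=d$ and $\|\Sigma^\top\|_{1\to1}=r$.

Write $P_\Sigma$ for the order $k$ penalty of $G_\Sigma$. Let $\Sigma$ and $\Sigma'$ be members of the family that differ in column $b$. We find a signal that separates $P_\Sigma$ from $P_{\Sigma'}$.

**A signal that is smooth on $G_\Sigma$.** For a $d\times r$ matrix $X$ with $\|X\|_{1\to1}\le2d/r$, put $B=dI-\Sigma^\top X$. Then
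$$
\|B\|_{1\to1}\le3d,\qquad \|XB\|_{1\to1}\le6d^2/r\le d/4.
$$
So $X\mapsto(\Sigma+XB)/r$ maps this ball of matrices continuously into itself. Brouwer's theorem gives $X$ with $rX-\Sigma=XB$. For this $X$, we have $L_\Sigma(Xg,g)=(XBg,Bg)$ for all $g$.

Take $\beta=(X\mathbf 1_b,\mathbf 1_b)$. Then $L_\Sigma^j\beta=(XB^j\mathbf 1_b,B^j\mathbf 1_b)$, and so
$$
P_\Sigma(\beta)\le4(3d)^j\quad(k\text{ odd}),\qquad P_\Sigma(\beta)\le6d(3d)^j\quad(k\text{ even}).
$$

**The same signal is rough on $G_{\Sigma'}$.** Write $L_{\Sigma'}\beta=(f,g)$. Then $f=(\Sigma-\Sigma')\mathbf 1_b+XB\mathbf 1_b$, so $\|f\|_1\ge d/4$. Also $\|g\|_1\le3d\le12\|f\|_1$.

Consider any pair with $\|g\|_1\le12\|f\|_1$. Since $r\ge24d$, its image $(f^+,g^+)$ under $L_{\Sigma'}$ satisfies
$$
\|f^+\|_1\ge\tfrac r2\|f\|_1,\qquad \|g^+\|_1\le\tfrac{3r}2\|f\|_1\le3\|f^+\|_1.
$$
By iteration, $L_{\Sigma'}^j\beta=(f,g)$ has $\|f\|_1\ge(d/4)(r/2)^{j-1}$ and $\|g\|_1\le12\|f\|_1$. Hence
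$$
P_{\Sigma'}(\beta)\ge\tfrac d2(r/2)^{j-1}\quad(k\text{ odd}),\qquad P_{\Sigma'}(\beta)\ge\tfrac d2(r/2)^j\quad(k\text{ even}).
$$
In both cases,
$$
\frac{P_{\Sigma'}(\beta)}{P_\Sigma(\beta)}\ge\frac1{24}\Big(\frac r{6d}\Big)^q>4\kappa. \tag{18}
$$

**Counting.** Suppose that for each $\Sigma$, some weighted graph with at most $m$ edges has an order $k$ penalty $\tilde P$ with $P_\Sigma\le\tilde P\le\kappa P_\Sigma$. We first discretize its weights.

By (14), the nonzero eigenvalues of $L_\Sigma$ lie in $[n^{-2},n]$. So $n^{-k-1}\le P_\Sigma(\beta)\le n^{k+2}$ for all unit vectors $\beta\perp\mathbf 1$. If $\beta$ is a unit eigenvector for the largest eigenvalue $\xi$ of $\tilde L$, then $\tilde P(\beta)\ge\xi^{q+1}/2$. Hence $\xi$, and with it every edge weight, is at most $n^{O_k(1)}$.

On this range of weights, $\tilde P(\beta)$ is an $n^{O_k(1)}$-Lipschitz function of the weights, uniformly over unit vectors $\beta$. Round the weights down to multiples of $n^{-C_k}$, for a large enough $C_k$. This changes $\tilde P(\beta)$ by at most $n^{-k-1}/2$ on unit vectors. The rounded graph therefore has a penalty $\hat P$ with $P_\Sigma/2\le\hat P\le2\kappa P_\Sigma$.

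If $\Sigma\ne\Sigma'$ gave the same rounded graph, then $P_{\Sigma'}\le4\kappa P_\Sigma$, contradicting (18). There are at most $n^{O_k(m)}$ rounded graphs with at most $m$ edges. Thus $n^{O_k(m)}\ge e^{d(r-2)/8}$, which gives the stated bound on $m$. ∎

### A.9 Proof of Theorem 9

The optimality condition for $\hat\epsilon$ reads $\epsilon=\hat\epsilon+Lv$, with $\|v\|_\infty\le\lambda$. For any $\beta$, the optimality condition for $\tilde\beta$ and (1) give
$$
\begin{aligned}
(\tilde\beta-\beta_0)^\top(\tilde\beta-\beta)
&\le\epsilon^\top(\tilde\beta-\beta)+\kappa\lambda\|L\beta\|_1-\lambda\|L\tilde\beta\|_1\\
&\le\hat\epsilon^\top(\tilde\beta-\beta)+(\kappa+1)\lambda\|L\beta\|_1.
\end{aligned}
$$
Twice the left side equals $\|\tilde\beta-\beta_0\|_2^2+\|\tilde\beta-\beta\|_2^2-\|\beta-\beta_0\|_2^2$. The result follows from $2\hat\epsilon^\top(\tilde\beta-\beta)\le\|\hat\epsilon\|_2^2+\|\tilde\beta-\beta\|_2^2$. ∎
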